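\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypotheses}[theorem]{Hypotheses}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\QQ}{\mathsf{Q}}

\title{A short proof of the central limit theorem for control systems with fast random sampling and small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
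We give a short proof of the central limit type theorem of Iyer and Kumar for a linear feedback system on a finite time interval, sampled at renewal times with gaps of order $1/n$ and perturbed by independent white noise of intensity $\e$. We substitute the first order expansion into the sampled equation and bound the defect by Doob's inequality for a single random walk. One estimate covers all three scaling regimes. It needs only a fourth moment of the gaps, and it improves the term $n^{-1/4}$ in the error bound to $n^{-1/2}$. We also correct the sign of the effective drift. The argument extends to nonlinear systems with multiplicative noise, provided that the coefficients are Lipschitz and the derivative of the drift is locally Lipschitz.
\end{abstract}

\section{Introduction}

A digital controller reads the state of a plant at discrete instants and keeps its output constant in between. Over a network these instants are irregular, and a renewal process is a natural model for them. The plant is also subject to noise. When the sampling gaps and the noise are both small, one wants to describe, to first order, the deviation from the ideal closed loop trajectory.

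Dhama and Pahlajani \cite{DP1} did this for linear systems with periodic sampling. They distinguished three regimes according to the ratio of the sampling period to the noise intensity, and found that sampling can add an effective drift to the fluctuations. They treated a class of nonlinear systems in \cite{DP2}, and Dhama \cite{D} added jump noise. Renewal sampling without noise was studied in \cite{DP3} by means of products of random matrices.

Iyer and Kumar \cite{IK} combined renewal sampling with small noise. Their main result, \cite[Theorem 2.2]{IK}, approximates the fluctuations by a Gaussian process, with an explicit error bound. To our knowledge theirs is the only earlier proof. It solves the equation on each sampling interval and splits the error into a noise term and five sampling terms. The hardest of these \cite[Lemma 5.9]{IK} is split into six more. Their estimates use Donsker's theorem for random walks and for renewal processes, uniform integrability, and a semicontinuity argument on the Skorokhod space.

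\subsection{The Novelty and Methods}

Let $X$ be the state of the sampled linear system and $x$ the ideal trajectory. For i.i.d.\ gaps with a finite fourth moment, independent of the noise, we prove that
\[
X=x+\e U+n^{-1}Q+O(n^{-3/2}+\e n^{-1/2})
\]
in mean square, uniformly on $[0,T]$. Here $U$ is an Ornstein--Uhlenbeck process and $Q$ is deterministic. The limit theorems follow on dividing by $\e$ or by $1/n$. Two observations make the proof short.

First, we take increments of the approximation $x+\e U+n^{-1}Q$ instead of increments of $X$. The approximation is explicit and independent of the sampling times. We therefore need no solution formula or a priori bound for $X$. The assumptions of \cite{IK} that $A$ is invertible and commutes with $BK$ also become unnecessary.

Second, we center the time since the last sample by its long run mean \emph{before} summing over the sampling intervals. Its integral is then a mean zero random walk at the sampling times and a convex function between them, so Doob's inequality bounds it everywhere. We never compare the random sampling times with a deterministic grid. That comparison is the source of the functional limit theorems and of the rate $n^{-1/4}$ in \cite{IK}.

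The tools are classical. Substituting an expansion into a scheme and invoking stability is the usual route to error expansions in numerical analysis \cite[Section II.8]{HNW}, and the form of stability we use appears in \cite{DP1}. Cutting an integral at renewal times is the basic device in the theory of cumulative processes \cite{Smith,GW}. Integrating by parts against the primitive of a fast centered term is standard in averaging. The model, the constant $M$ below, and the use of Wald's identity in Lemma \ref{age}(a) come from \cite{IK}, where Doob's inequality is also applied to one of the remainders. Our contribution is the way these tools are combined. No result of the papers above is assumed.

\subsection{Plan of the paper}

Section \ref{results} states the results and compares them with \cite{IK}. Section \ref{prelim} contains two lemmas. Section \ref{lln} proves the law of large numbers (LLN). Section \ref{clt}, which does not depend on it, proves the central limit theorem (CLT). Section \ref{nonlinear} treats nonlinear systems.

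\subsection{Notations}

Fix $T>0$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. For a function or process $f$ on $[0,T]$, set
\[
\|f\|=\sup_{0\le t\le T}|f_t|,\qquad \|f\|_p=\big(\E\|f\|^p\big)^{1/p}.
\]
The constant $C$ may change from line to line. It may depend on $T$, the dimension, the coefficients, the initial state and the law of the gaps, but never on $\e$, $n$ or the parameter $\cc$ below. The constant $C_p$ may also depend on $p$.

\section{Problem Formulation, Assumptions and Main Results}\label{results}

Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ positive random variables, and let $W$ be a $d$-dimensional Brownian motion independent of them. We assume throughout that
\[
\E\xi_1^4<\infty,
\]
whereas \cite{IK} assumes a finite moment generating function. Put $\tau_0=0$ and $\tau_k=\xi_1+\dots+\xi_k$. For $n\in\N$, the system is sampled at the times $\tau_k/n$. Let $\pi(t)$ be the last sampling time in $[0,t]$, and define
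\[
a_t=t-\pi(t),\qquad \NN_p=\int_0^T a_s^p\,ds,\qquad M=\frac{\E\xi_1^2}{2\E\xi_1}.
\]
We call $a_t$ the \emph{age} of the current sample.

Let $A\in\R^{d\times d}$, $B\in\R^{d\times m}$, $K\in\R^{m\times d}$ and $x_0\in\R^d$ be arbitrary, and put $F=A-BK$. The ideal trajectory is $x_t=e^{tF}x_0$. For $\e>0$, the sampled system $X=X^{\e,n}$ is the continuous solution of
\begin{equation}\label{X}
X_t=x_0+\int_0^t\big(AX_s-BKX_{\pi(s)}\big)\,ds+\e W_t .
\end{equation}
The first result is \cite[Theorem 2.1]{IK}.

\begin{theorem}[Law of Large Numbers]\label{thm:lln}
For all $p\ge1$, $\e>0$ and $n\in\N$,
\[
\E\|X-x\|^p\le C_p\big(\E\NN_p+\e^p\big),
\]
with a constant independent of the law of $\xi_1$. If $\E\xi_1^{p+1}<\infty$, then $\E\NN_p=O(n^{-p})$.
\end{theorem}

To describe the fluctuations, define $U$ and $Q$ by
\begin{equation}\label{UQ}
U_t=\int_0^tFU_s\,ds+W_t,\qquad Q_t=\int_0^tFQ_s\,ds+MBK\int_0^t\dot x_s\,ds .
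\end{equation}
Regimes 1, 2 and 3 are the limits $\e\to0$, $n\to\infty$ in which $1/(n\e)$ tends to $\cc=0$, $\cc\in(0,\infty)$ and $\cc=\infty$, respectively. For finite $\cc$, put $\varkappa=|1/(n\e)-\cc|$ and $Z=U+\cc Q$, so that
\begin{equation}\label{Z}
Z_t=\int_0^tFZ_s\,ds+\cc MBK\int_0^tFx_s\,ds+W_t .
\end{equation}

\begin{theorem}[Central Limit Type Theorem]\label{thm:clt}
For all $\e>0$ and $n\in\N$,
\begin{equation}\label{main}
\big\|X-x-\e U-n^{-1}Q\big\|_2\le C\big(n^{-3/2}+\e n^{-1/2}\big).
\end{equation}
Consequently, for every $\cc\in[0,\infty)$,
\begin{align}
\big\|\e^{-1}(X-x)-Z\big\|_2&\le C\big(\varkappa+(1+\cc)n^{-1/2}\big),\label{reg12}\\
\big\|n(X-x)-Q\big\|_2&\le C\big(n\e+n^{-1/2}\big).\label{reg3}
\end{align}
The right side of \eqref{reg12} tends to zero in Regimes 1 and 2, and that of \eqref{reg3} in Regime 3.
\end{theorem}

\begin{remark}[Normalization]
The error bound in \cite[Theorem 2.2]{IK} is
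\begin{equation}\label{old}
C\big[\cc\big(n^{-1/2}(n^{-1}+\e)+n^{-1/4}\big)+M\varkappa+n^{-1/2}\big].
\end{equation}
It is stated there for $\E\|X-x-\e Z\|$, but the supporting Propositions 5.2 and 5.3 concern the error divided by $\e$, which is the stronger assertion. Estimate \eqref{reg12} gives this stronger assertion, since its right side is at most a constant multiple of \eqref{old}.
\end{remark}

\begin{remark}[The sign of the drift]\label{sign}
The limits printed in \cite[Theorems 2.2 and 2.4]{IK} are $U-\cc Q$ and $-Q$. The sign in \eqref{Z} is the one dictated by \cite[(2.15)]{IK}, and it agrees with the periodic case \cite[(14)]{DP1}. By Theorem \ref{thm:clt}, the other sign gives the wrong limit in Regimes 2 and 3 whenever $\dot Q_0=MBKFx_0\ne0$.

The inequalities exactly as printed, without rescaling, hold with either sign and also follow from \eqref{main}. Indeed, for $\e\le1$ we have $\cc\e\le n^{-1}+\varkappa$, so
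\[
\|X-x-\e(U\pm\cc Q)\|_2\le C(n^{-1/2}+\varkappa),\qquad
\|X-x\pm n^{-1}Q\|_2\le C(n^{-1}+\e).
\]
These imply the printed bounds, namely \eqref{old} and $C(n^{-1/4}+\e\sqrt n)$.
\end{remark}

\section{Preliminaries}\label{prelim}

\subsection{Classical Results from the Literature}

For the linear system we use two inequalities; see, for example, \cite{RY}.

\emph{Gronwall's inequality.} If $\phi\ge0$ is bounded and measurable, $\alpha,\beta\ge0$, and $\phi(t)\le\alpha+\beta\int_0^t\phi(s)\,ds$ on $[0,T]$, then $\phi(T)\le\alpha e^{\beta T}$.

\emph{Doob's inequality.} If $L$ is a discrete time or continuous martingale and $p>1$, then $\E\sup_t|L_t|^p\le(\frac p{p-1})^p\sup_t\E|L_t|^p$. In particular, $\|W\|_p<\infty$ for every $p$.

\subsection{Key estimates}

\begin{lemma}\label{stab}
If $R$ and $\rho$ are continuous and $R_t=\int_0^t(AR_s-BKR_{\pi(s)})\,ds+\rho_t$ on $[0,T]$, then $\|R\|\le e^{(|A|+|BK|)T}\|\rho\|$.
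\end{lemma}

\begin{proof}
Since $\pi(s)\le s$, the function $\phi(t)=\sup_{s\le t}|R_s|$ satisfies
$\phi(t)\le\|\rho\|+(|A|+|BK|)\int_0^t\phi(s)\,ds$. Apply Gronwall's inequality.
\end{proof}

The next lemma contains all the renewal theory we need.

\begin{lemma}\label{age}
\textup{(a)} If $p\ge1$ and $\E\xi_1^{p+1}<\infty$, then $\E\NN_p\le C_pn^{-p}$.

\textup{(b)} The process $\Gamma_t=\int_0^t(a_s-M/n)\,ds$ satisfies $\|\Gamma\|_2\le Cn^{-3/2}$.
\end{lemma}

\begin{proof}
Let $\nu=\min\{k:\tau_k>nT\}$, so that the first $\nu$ sampling intervals cover $[0,T]$. The event $\{\nu\ge k\}=\{\tau_{k-1}\le nT\}$ depends only on $\xi_1,\dots,\xi_{k-1}$. Summing over $k$ gives Wald's identity
\begin{equation}\label{wald}
\E\sum_{k=1}^{\nu}h(\xi_k)=\E\nu\cdot\E h(\xi_1)\qquad\text{for Borel }h\ge0 .
\end{equation}
For $h(u)=\min(u,1)$ the sum is at most $\tau_{\nu-1}+1\le nT+1$. Hence $\E\nu\le Cn$.

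(a) We have $\NN_p\le\sum_{k\le\nu}(\xi_k/n)^{p+1}$. Apply \eqref{wald}.

(b) Put $\eta_k=\xi_k^2/2-M\xi_k$, $S_0=0$ and $S_k=\eta_1+\dots+\eta_k$. Then $\E\eta_k=0$ by the definition of $M$, and $\E\eta_k^2<\infty$. Integrating over the successive sampling intervals gives
\[
n^2\,\Gamma_{(\tau_{k-1}+u)/n}=S_{k-1}+u^2/2-Mu,\qquad 0\le u\le\xi_k .
\]
The right side is convex in $u$, so it is at most the larger of its endpoint values $S_{k-1}$ and $S_k$. It is also at least $S_{k-1}-M^2/2$. Therefore
\[
n^2\|\Gamma\|\le\max_{k\le\nu}|S_k|+M^2/2 .
\]
The stopped walk $S_{k\wedge\nu}$ is a martingale with orthogonal increments $\eta_k\mathbf 1_{\{\nu\ge k\}}$. By Doob's inequality and \eqref{wald},
\[
\E\max_{k\le\nu}S_k^2\le4\,\E\sum_{k=1}^{\nu}\eta_k^2=4\,\E\nu\cdot\E\eta_1^2\le Cn .
\]
Thus $n^2\|\Gamma\|_2\le C\sqrt n$.
\end{proof}

Since $a_s\le T$, we have $\NN_4\le T\NN_3$. Part (a) with $p=1,2,3$ therefore gives
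\begin{equation}\label{moments}
\E\NN_1\le Cn^{-1},\qquad \E\NN_2\le Cn^{-2},\qquad \E\NN_4\le Cn^{-3}.
\end{equation}

\section{Proof of the LLN Type Result}\label{lln}

\begin{proof}[Proof of Theorem \ref{thm:lln}]
The difference $R=X-x$ satisfies the equation of Lemma \ref{stab} with
\[
\rho_t=BK\int_0^t(x_s-x_{\pi(s)})\,ds+\e W_t .
\]
As $x$ is Lipschitz on $[0,T]$, we get $\|R\|\le C(\NN_1+\e\|W\|)$, where $C$ does not involve the gaps. Take $p$th moments and use H\"older's inequality $\NN_1^p\le T^{p-1}\NN_p$. The last assertion is Lemma \ref{age}(a).
\end{proof}

\section{Proof of the CLT Type Result}\label{clt}

The following proposition bounds the defect of the approximation. We state it in a form that also serves in Section \ref{nonlinear}.

\begin{proposition}\label{defect}
Let $f,q:[0,T]\to\R^d$ and $G:[0,T]\to\R^{d\times d}$ be deterministic, with $f$ differentiable and $\dot f$, $q$, $G$ Lipschitz. Let $u$ be a continuous $\R^d$-valued process, independent of $(\xi_k)$, with $\E|u_s-u_r|^2\le C|s-r|$. Put $V=f+\e u+n^{-1}q$ and
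\[
D_t=\int_0^tG_s\Big(V_s-V_{\pi(s)}-\frac Mn\dot f_s\Big)\,ds .
\]
Then $\|D\|_2\le C(n^{-3/2}+\e n^{-1/2})$, where $C$ may depend on $f,q,G,u$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $V=x+\e U+n^{-1}Q$ and $R=X-V$. By \eqref{UQ},
\[
V_t=x_0+\int_0^t\Big(AV_s-BKV_s+\frac MnBK\dot x_s\Big)\,ds+\e W_t .
\]
When we subtract this from \eqref{X}, the noise cancels and
\[
R_t=\int_0^t\big(AR_s-BKR_{\pi(s)}\big)\,ds+\int_0^tBK\Big(V_s-V_{\pi(s)}-\frac Mn\dot x_s\Big)\,ds .
\]
The last integral is $D_t$ for $(f,q,u,G)=(x,Q,U,BK)$. These data satisfy the hypotheses of Proposition \ref{defect}. Indeed, $x$ and $Q$ are smooth, and $U$ is a function of $W$ alone. Gronwall's inequality gives $\|U\|\le C\|W\|$, so $U_s-U_r=\int_r^sFU_v\,dv+W_s-W_r$ has second moment at most $C|s-r|$. Lemma \ref{stab} gives $\|R\|\le C\|D\|$, and Proposition \ref{defect} now proves \eqref{main}.

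Finally,
\[
\frac{X-x}{\e}-Z=\frac R\e+\Big(\frac1{n\e}-\cc\Big)Q,\qquad n(X-x)-Q=nR+n\e U .
\]
By \eqref{main}, $\|R\|_2/\e\le Cn^{-1/2}(1+\cc+\varkappa)$ and $n\|R\|_2\le C(n^{-1/2}+\e\sqrt n)$. This gives \eqref{reg12} and \eqref{reg3}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{defect}]
Write
\[
V_s-V_{\pi(s)}-\frac Mn\dot f_s=\Big(a_s-\frac Mn\Big)\dot f_s+e_s .
\]
Since $\dot f$ and $q$ are Lipschitz, $|f_s-f_{\pi(s)}-a_s\dot f_s|\le Ca_s^2$ and $|q_s-q_{\pi(s)}|\le Ca_s$. Hence
\[
|e_s|\le C\big(a_s^2+n^{-1}a_s\big)+\e|u_s-u_{\pi(s)}| .
\]

\emph{The random sampling part.} The function $g=G\dot f$ is Lipschitz, so we may integrate by parts:
\[
\Big|\int_0^t\Big(a_s-\frac Mn\Big)g_s\,ds\Big|=\Big|\Gamma_tg_t-\int_0^t\Gamma_s\dot g_s\,ds\Big|\le C\|\Gamma\| .
\]
By Lemma \ref{age}(b), this part contributes at most $Cn^{-3/2}$ to $\|D\|_2$.

\emph{The noise part and the remainder.} Conditioning on $(\xi_k)$ gives $\E|u_s-u_{\pi(s)}|^2\le C\,\E a_s$. By the Cauchy--Schwarz inequality and \eqref{moments},
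\[
\E\Big(\int_0^T|G_se_s|\,ds\Big)^2\le C\,\E\big[\NN_4+n^{-2}\NN_2+\e^2\NN_1\big]\le C\big(n^{-3}+\e^2n^{-1}\big).\qedhere
\]
\end{proof}

\section{Generalization to the Nonlinear Case}\label{nonlinear}

Let $0<\e\le1$ and $y_0\in\R^d$. Consider the sampled system and its ideal counterpart,
\[
Y_t=y_0+\int_0^tb(Y_s,Y_{\pi(s)})\,ds+\e\int_0^t\sigma(Y_s)\,dW_s,\qquad
y_t=y_0+\int_0^tb(y_s,y_s)\,ds .
\]

\begin{hypotheses}\label{hyp}
The maps $b:\R^d\times\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times d}$ are globally Lipschitz, and $b$ is differentiable with locally Lipschitz derivative.
\end{hypotheses}

These conditions follow from \cite[Hypotheses 6.1 and 6.2]{IK}. We include the whole sequence $(\xi_k)$ in the initial $\sigma$-field. By independence, $W$ remains a Brownian motion. The usual Picard iteration gives a unique continuous adapted solution $Y$, with $\|Y\|_p<\infty$ for all $p$.

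In this section we also use the Burkholder--Davis--Gundy inequality \cite{RY}, in the form
\begin{equation}\label{bdg}
\E\sup_{s\le t}\Big|\int_0^sH_r\,dW_r\Big|^p\le C_p\int_0^t\E|H_r|^p\,dr
\end{equation}
for $p\ge2$, $t\le T$ and continuous adapted $H$. The next lemma replaces Lemma \ref{stab}.

\begin{lemma}\label{stab2}
Assume Hypotheses \ref{hyp}. Let $p\ge2$, let $V$ be continuous and adapted with $\|V\|_p<\infty$, and put
\[
\rho_t=y_0+\int_0^tb(V_s,V_{\pi(s)})\,ds+\e\int_0^t\sigma(V_s)\,dW_s-V_t .
\]
Then $\|Y-V\|_p\le C_p\|\rho\|_p$.
\end{lemma}

\begin{proof}
We have
\[
Y_t-V_t=\rho_t+\int_0^t\big[b(Y_s,Y_{\pi(s)})-b(V_s,V_{\pi(s)})\big]ds+\e\int_0^t\big[\sigma(Y_s)-\sigma(V_s)\big]dW_s .
\]
By the Lipschitz bounds, H\"older's inequality and \eqref{bdg}, the bounded function $\phi(t)=\E\sup_{s\le t}|Y_s-V_s|^p$ satisfies $\phi(t)\le C_p\|\rho\|_p^p+C_p\int_0^t\phi(s)\,ds$. Apply Gronwall's inequality.
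\end{proof}

\subsection{LLN Result for the Nonlinear Case}

\begin{theorem}
Assume Hypotheses \ref{hyp}. If $p\ge1$ and $\E\xi_1^{p+1}<\infty$, then $\|Y-y\|_p\le C_p(\e+n^{-1})$ for all $0<\e\le1$ and $n\in\N$.
\end{theorem}

\begin{proof}
The case $p<2$ follows from the case $p=2$. For $p\ge2$, take $V=y$ in Lemma \ref{stab2}. Since $|b(y_s,y_{\pi(s)})-b(y_s,y_s)|\le Ca_s$ and $\sigma(y_s)$ is bounded, H\"older's inequality and \eqref{bdg} give $\|\rho\|_p^p\le C_p(\E\NN_p+\e^p)$. Apply Lemma \ref{age}(a).
\end{proof}

\subsection{CLT Result for the Nonlinear Case}

Let $D_1b$ and $D_2b$ be the Jacobians of $b$ in its two arguments. Put $G_t=D_2b(y_t,y_t)$ and $J_t=D_1b(y_t,y_t)+G_t$, and define
\[
\UU_t=\int_0^tJ_s\UU_s\,ds+\int_0^t\sigma(y_s)\,dW_s,\qquad
\QQ_t=\int_0^tJ_s\QQ_s\,ds-M\int_0^tG_s\dot y_s\,ds .
\]

\begin{theorem}\label{thm:nl}
Assume Hypotheses \ref{hyp}. For all $0<\e\le1$ and $n\in\N$,
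\begin{equation}\label{mainnl}
\big\|Y-y-\e\UU-n^{-1}\QQ\big\|_2\le C\big(n^{-3/2}+\e n^{-1/2}+\e^2\big).
\end{equation}
Consequently, for every $\cc\in[0,\infty)$,
\begin{equation}\label{regnl}
\big\|\e^{-1}(Y-y)-(\UU+\cc\QQ)\big\|_2\le C\big(\varkappa+(1+\cc)n^{-1/2}+\e\big).
\end{equation}
\end{theorem}

Estimate \eqref{regnl} gives \cite[Theorem 6.5]{IK} with $n^{-1/2}$ in place of $n^{-1/4}$, once the sign of the effective drift printed there is reversed. The sign above agrees with the periodic case \cite[(16)]{DP2}, and with \eqref{UQ}, where $G=-BK$.

\begin{proof}
Put $\Delta=\e\UU+n^{-1}\QQ$ and $V=y+\Delta$. The functions $\dot y$, $G$ and $\QQ$ are Lipschitz on $[0,T]$. The process $\UU$ is a function of $W$ alone and solves a linear equation with bounded coefficients. By \eqref{bdg} and Gronwall's inequality, $\|\UU\|_4<\infty$, and then $\E|\UU_s-\UU_r|^2\le C|s-r|$. Thus Proposition \ref{defect} applies with $(f,q,u)=(y,\QQ,\UU)$, and $\|\Delta\|_4\le C(\e+n^{-1})$.

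For $s\in[0,T]$ and all $h,k\in\R^d$,
\[
\big|b(y_s+h,y_s+k)-\dot y_s-D_1b(y_s,y_s)h-G_sk\big|\le C\big(|h|+|k|\big)^2 .
\]
For $|h|+|k|\le1$ this is Taylor's formula on a compact set. Otherwise it follows from the global Lipschitz bound on $b$. Take $h=\Delta_s$ and $k=V_{\pi(s)}-y_s$. Then $k=\Delta_s-(V_s-V_{\pi(s)})$ and $|k|\le\|\Delta\|+Ca_s$, so
\[
b(V_s,V_{\pi(s)})=\dot y_s+J_s\Delta_s-G_s(V_s-V_{\pi(s)})+r_s,\qquad |r_s|\le C\big(\|\Delta\|^2+a_s^2\big).
\]
On the other hand,
\[
V_t=y_0+\int_0^t\Big(\dot y_s+J_s\Delta_s-\frac MnG_s\dot y_s\Big)\,ds+\e\int_0^t\sigma(y_s)\,dW_s .
\]
With $D$ as in Proposition \ref{defect}, the defect in Lemma \ref{stab2} is therefore
\[
\rho_t=-D_t+\int_0^tr_s\,ds+\e\int_0^t\big[\sigma(V_s)-\sigma(y_s)\big]\,dW_s .
\]
Proposition \ref{defect}, \eqref{bdg} and \eqref{moments} give
\[
\|\rho\|_2\le\|D\|_2+C\big(\|\Delta\|_4^2+(\E\NN_4)^{1/2}+\e\|\Delta\|_2\big)\le C\big(n^{-3/2}+\e n^{-1/2}+\e^2\big).
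\]
Lemma \ref{stab2} now proves \eqref{mainnl}. Dividing by $\e$ and using $1/(n\e)\le\cc+\varkappa$, as in Section \ref{clt}, gives \eqref{regnl}.
\end{proof}

\end{document}
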